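\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\Q}{\mathcal{Q}}

\title{Global Adaptive Generative Adjustment\\ Beyond the $\ell_1$ Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge iterations that learn one penalty per coefficient often recover sparse signals better than $\ell_1$ methods. Examples are the global adaptive generative adjustment (GAGA) algorithm and its special case, the EM algorithm of sparse Bayesian learning. However, the original theory of GAGA assumes an orthogonal design and cannot explain this advantage. In this article, we analyze the iterates for an $n\times p$ Gaussian design with $p\gg n$. For a signal with $q$ non-zero coefficients, we prove exact recovery at a linear rate once $n$ exceeds both $(2+\epsilon)\kappa\log(p/n)$ and a constant multiple of $q+\log p$. Here $\kappa$ is an explicit effective sparsity, whereas $\ell_1$ minimization needs about $2q\log(p/n)$ observations. We always have $\kappa\le q$, with equality only when all non-zero magnitudes agree. For uniformly distributed magnitudes, EM recovers twice as many coefficients as $\ell_1$ minimization. For magnitudes spread geometrically over a polynomial range, it needs only $O(q+\log p)$ observations. We further show that $2\kappa\log(p/n)$ is the exact location of a phase change in the learned hyperparameters. Finally, we describe the path of the algorithm in the presence of noise.
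\end{abstract}

\section{Introduction}

Sparse signal recovery has become a basic tool in statistics and machine learning. Its standard methods minimize a penalized likelihood \citep{tib,chen,fan,zou}, and for the $\ell_1$ penalty the required sample size is known precisely. Consider $n$ noiseless Gaussian observations of a signal with $p$ coefficients. When $n/p$ tends to a small constant, $\ell_1$ minimization recovers about
\begin{equation}\label{K}
K=\frac{n}{2\log(p/n)}
\end{equation}
non-zero coefficients and no more, whatever their magnitudes \citep{dt,almt}.

Another approach gives each coefficient its own ridge penalty and learns all the penalties from the data. \citet{gaga} proposed such a method, the global adaptive generative adjustment (GAGA) algorithm, which is controlled by a growth factor $\alpha$. They stressed that guarantees should concern the output of an algorithm rather than the optimum of an objective. They proved consistency for orthogonal designs and reported better accuracy than penalized likelihood methods in simulations. At $\alpha=1$ their update is the EM algorithm of sparse Bayesian learning \citep{tipping}.

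That sparse Bayesian learning outperforms $\ell_1$ minimization has been observed for twenty years. \citet{wr04,wr05} studied the minima of its objective, showed that well separated magnitudes remove the bad ones, and argued that equal magnitudes are the worst case. \citet{wn} proved that a reweighted $\ell_1$ implementation is never worse than $\ell_1$ minimization and is sometimes better, without giving a sample size. Later work treats multiple measurement vectors \citep{km}, convergence of the hyperparameter updates \citep{yss}, and stationary points for large Gaussian designs \citep{xs}. These results do not say when the EM or GAGA iterates reach the true signal. For other algorithms, gains from unequal magnitudes are known: see \citet{kxah} for two-step reweighted $\ell_1$ minimization, and \citet{krz} and \citet{tak} for message passing with a known signal distribution.

This work makes three contributions. Firstly, we prove that the GAGA iterates recover a signal when an effective sparsity $\kappa$, rather than the number $q$ of non-zero coefficients, is below $K$. Since $\kappa\le q$, the algorithm matches the constant in (\ref{K}) on every signal and improves on it when the magnitudes differ. It uses no knowledge of $q$ or of the distribution of the magnitudes. Secondly, we show that the hyperparameters undergo a phase change exactly at $\kappa=K$. Thirdly, we describe the whole path, with or without noise, and identify the role of $\alpha$. The iteration lowers a threshold at a speed proportional to $\alpha-1+n/p$. A growth factor slightly above one reduces the number of iterations per digit in our bound from order $p/n$ to order $\log(p/n)$.

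The proof rests on two observations. The penalty of a zero coefficient is a common level minus a discounted sum of its past squared correlations with the residual. For the most dangerous zero coefficients, this sum is governed by the largest eigenvalue of a $q\times q$ matrix, and not by its trace. We use the leave-one-out quantities of \citet{ft} to reduce each coordinate to the scalar recursion of \citet{gaga}, now with inputs that vary in time. The picture of coefficients entering in order of size is familiar from multiplicative gradient methods \citep{vkr}.

Section 2 gives the algorithm and the theorems. Section 3 evaluates the effective sparsity on examples, and Section 4 concludes. The theorems are proved in the Appendix.

\section{Global Adaptive Generative Adjustment in High Dimensions}

In this section, we write GAGA in a form that is defined for $p>n$ and state its guarantees, first without noise and then with noise.

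\subsection{A Start From the Noiseless Model}

Consider $\y=\X\bb^*+\bm\varepsilon$. The entries of $\X=(\x_1,\dots,\x_p)$ are independent $N(0,1/n)$, and $\bm\varepsilon\sim N(\mathbf 0,\sigma^2\I)$ is independent of $\X$, with $\sigma\ge0$ known. The signal $\bb^*\ne\mathbf 0$ is deterministic, with support $\Q$ of size $q$. Indices outside $\Q$ are called \emph{null}. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm.

\begin{algorithm}[h]
\caption{GAGA \citep{gaga}, written for $p>n$}\label{alg}
\textbf{Input:} $\y$, $\X$, $\sigma^2$, growth factor $\alpha$, initial penalty $\lambda_0>0$.\\
\textbf{Output:} the estimates $\hat\bb^{(t)}$.
\begin{algorithmic}[1]
\STATE $\lambda_j^{(0)}=\lambda_0$ for all $j$.
\FOR{$t=0,1,2,\dots$}
\STATE $\bm\Gamma_t=\diag(\bm\lambda^{(t)})^{-1}$ and $\CC_t=\sigma^2\I+\X\bm\Gamma_t\X^T$.
\STATE $\hat\bb^{(t)}=\bm\Gamma_t\X^T\CC_t^{-1}\y$ and $\bm\Sigma_t=\bm\Gamma_t-\bm\Gamma_t\X^T\CC_t^{-1}\X\bm\Gamma_t$.
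\STATE $\lambda_j^{(t+1)}=\alpha\big/\big((\hat\beta_j^{(t)})^2+(\bm\Sigma_t)_{jj}\big)$ for all $j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\sigma=1$, the Woodbury identity turns Algorithm \ref{alg} into the original update. The original start $\lambda_0=0$ and the final truncation both use $(\X^T\X)^{-1}$, which does not exist here. We therefore start from any sufficiently small $\lambda_0>0$ and omit the truncation. Put
\[
\delta=n/p,\qquad L=\log(p/n),\qquad \alpha=1+(a-1)\delta,\qquad b=1/a .
\]
Thus $K=n/(2L)$, and the EM algorithm is the case $a=1$.

We will show that the iterates follow a deterministic path, indexed by $u>0$:
\[
\beta_j^\circ(u)=
\begin{cases}
0,& u\beta_j^{*2}\le1,\\[2pt]
\beta_j^*\Big(1-\dfrac{1}{(1+a)u\beta_j^{*2}}\Big),& u\beta_j^{*2}>1 .
\end{cases}
\]
This is the signal thresholded at level $u^{-1/2}$ and then shrunk. With $\ee(u)=\bb^*-\bb^\circ(u)$, define the \emph{effective sparsity}
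\begin{equation}\label{kappa}
\kappa_a=\sup_{u>0}\|\M(u)\|,\qquad
\M(u)=(1+b)\int_0^u\Big(\frac xu\Big)^{b}\,\ee(x)\ee(x)^T\,dx .
\end{equation}
Proposition \ref{prop} shows that $\kappa_a\le q$, with equality only for equal magnitudes.

Fix $\epsilon\in(0,1/2]$. The following assumptions involve a small constant $c>0$.
\begin{itemize}
\item[(A1)] $q+\log p\le cn$ and $n\le cp$.
\item[(A2)] $1-(1-\epsilon)\delta\le\alpha\le1+c/L$. The lower bound means $a\ge\epsilon$.
\item[(A3)] Either $a\le1/\epsilon$ or $q\le K/\epsilon$.
\item[(A4)] $0<\lambda_0\le\|\bb^*\|_\infty^{-2}$.
\end{itemize}
For the EM algorithm, (A2) and (A3) hold automatically. Our main result is the following.

\begin{thm}\label{main}
There is $c=c(\epsilon)>0$ with the following property. Assume (A1)--(A4), $\sigma=0$ and
\[
\kappa_a\le(1-\epsilon)\,\frac{n}{2\log(p/n)} .
\]
Then, with probability at least $1-e^{-cn}$,
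\[
\|\hat\bb^{(t)}-\bb^*\|^2\le\frac{p^2}{n\lambda_0}\exp\Big(-\frac t2\Big(\alpha-1+\frac np\Big)\Big)\qquad\text{for all }t\ge0 .
\]
\end{thm}

The next theorem shows that the behavior of the algorithm changes at $\kappa_a=K$. Let $V_t(W)$ be the number of null indices whose penalty $\lambda_j^{(t)}$ is less than $1/W$ times the median of all $p$ penalties.

\begin{thm}\label{phase}
Assume (A1)--(A4) and $\sigma=0$. Each conclusion below holds with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item[(1)] Let $\kappa_a\le(1-\epsilon)K$ and $\eta_0>0$. If $c$ is small enough given $\epsilon,\eta_0$, then $V_t(16/\epsilon)\le\eta_0K$ for all $t$.
\item[(2)] Let $(1+\epsilon)K\le\kappa_a\le K/\epsilon$ and $W\ge1$. If $c$ is small enough given $\epsilon,W$, then $V_t(W)\ge\eta_1K$ for some $t$. Here $\eta_1>0$ depends only on $\epsilon$.
\end{enumerate}
\end{thm}

Part (2) says that above the threshold many null penalties drop by an arbitrarily large factor relative to the rest. It does not say that the limit of the iterates is wrong.

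\subsection{Another Version of the Guarantee: Noisy Observations}

The position of the algorithm on the path $\bb^\circ$ can be computed from the iterates. Define
\begin{equation}\label{clock}
\ell_0=\lambda_0,\qquad \ell_{t+1}=\alpha\Big(\ell_t+\frac{\tr\CC_t^{-1}}n\Big),\qquad
\theta_t=\Big(\sigma^2+\frac1{\delta\ell_t}\Big)^{-1},\qquad u_t=\frac{\theta_t}{1+a}.
\end{equation}

\begin{thm}\label{noise}
There is $c=c(\epsilon)>0$ with the following property. Assume (A1)--(A4), and let $\bar u$ satisfy
\[
(1+a)\sigma^2\bar u\le1-\epsilon,\qquad \kappa_a+n\sigma^2\bar u\le(1-\epsilon)K ,
\]
where $\bar u=\infty$ is allowed if $\sigma=0$. Then the following holds with probability at least $1-e^{-cn}$. Until $u_t$ first exceeds $\bar u$, we have $\epsilon a\delta/2\le\log(u_{t+1}/u_t)\le2a\delta$. For each such $t$ with $u_t\ge2u_0$,
\[
\frac1{|J_t|}\sum_{i\in J_t}\|\hat\bb^{(i)}-\bb^\circ(u_i)\|^2\le\frac{\epsilon K}{u_t},
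\qquad J_t=\{i\le t:u_i\ge u_t/2\}.
\]
\end{thm}

Suppose that all non-zero magnitudes are at least $h$ and that $u_i>h^{-2}$. Then $\bb^\circ(u_i)$ has support $\Q$, and its non-zero entries have size at least $h/(1+b)$. Truncating $\hat\bb^{(i)}$ at half this level misclassifies at most $4(1+b)^2h^{-2}\|\hat\bb^{(i)}-\bb^\circ(u_i)\|^2$ indices. So the average number of errors over the last iterations is an arbitrarily small fraction of $K$, provided that, with a fixed margin, $\kappa_a<K$ and
\[
h^2>(1+a)\sigma^2,\qquad h^2>\frac{2\sigma^2\log(p/n)}{1-\kappa_a/K}.
\]
When $q$ is of order $K$, the second condition is within the factor $(1-\kappa_a/K)^{-1}$ of the boundary for almost full recovery with an orthonormal design \citep{bnst}.

\section{Examples}

In this section, we compare GAGA with $\ell_1$ minimization by bounding $\kappa_a$ in closed form. Let $N=\max_{h>0}\#\{j:h/2<|\beta_j^*|\le h\}$, and put
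\[
\mu_a(G)=G\quad(G\le1),\qquad
\mu_a(G)=G^{-b}\Big(1+\frac b{1+a}\int_1^Gx^{b-2}dx\Big)\quad(G>1).
\]

\begin{prop}\label{prop}
The supremum in (\ref{kappa}) is attained, and:
\begin{enumerate}
\item[(1)] $\kappa_a\le\max_u\sum_j\mu_a(u\beta_j^{*2})\le q$, and $\kappa_a=q$ if and only if all non-zero magnitudes are equal;
\item[(2)] $N/4\le\kappa_a\le20N$ and $\|\bb^*\|^2\le\kappa_a\|\bb^*\|_\infty^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Integration gives $\M(u)_{jj}=\mu_a(u\beta_j^{*2})$. This tends to zero as $u\to0$ and as $u\to\infty$, so the supremum is attained. For $G>1$ we have $b\int_1^Gx^{b-2}dx<G^b-1$. Hence $\mu_a\le1$, with equality only at $G=1$. Bounding the norm by the trace gives the inequalities and the ``only if'' part of (1).

The block of $\M(h^{-2})$ on the set $A=\{j:|\beta_j^*|\le h\}$ is $h^{-2}\bb_A^*\bb_A^{*T}$. This gives the ``if'' part and both lower bounds on $\kappa_a$ in (2).

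Finally, $\sqrt x\,|e_j(x)|\le\min\{\sqrt x|\beta_j^*|,\,1/(\sqrt x|\beta_j^*|)\}\le1$. Thus $\sqrt x\,\|\ee(x)\|_1\le4N$ and $\int_0^\infty\sqrt x\,|e_j(x)|\,dx/x\le4$. Since $\int_0^ub(x/u)^bdx/x=1$, every absolute row sum of $\M(u)$ is at most $4N(4+1)$.
\end{proof}

For Model 1, all non-zero magnitudes are equal. Then $\kappa_a=q$, and Theorem \ref{main} matches the $\ell_1$ threshold (\ref{K}), including its constant. This is the worst case of the theorem, in line with the prediction of \citet{wr05}.

For Model 2, the non-zero coefficients are independent $U(0,1)$ and $q\to\infty$. By scale invariance of $\kappa_a$, this covers the uniform laws in the simulations of \citet{gaga}. For EM, the Glivenko--Cantelli theorem shows that $q^{-1}\tr\M(h^{-2})$ converges uniformly to $\frac73h-2h^2+h^2\log h$ for $h\le1$, and to $1/(3h^2)$ for $h\ge1$. The first function is concave, and its maximum, near $h=0.56$, is below $0.498$. Hence, for every sufficiently small fixed ratio $n/p$, EM recovers
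\[
q=\lfloor2K\rfloor
\]
coefficients with probability tending to one. This is twice the $\ell_1$ limit (\ref{K}).

Most of this gain survives a large growth factor. Splitting $e_j(x)$ at $x=\beta_j^{*-2}$ gives
\[
\sqrt{\kappa_a}\le\sqrt{(1+b)\|\mathbf A\|}+\sqrt{qb/(1+a)},\qquad
\mathbf A_{ij}=\min\{|\beta_i^*/\beta_j^*|,|\beta_j^*/\beta_i^*|\}\quad(i,j\in\Q).
\]
In Model 2, $\|\mathbf A\|_F/q\to1/\sqrt3$, so $\kappa_a\le0.6q$ with probability tending to one when $a\ge100$. Thus, for small $n/p$, the choice $\alpha=1+c/L$ recovers $\lfloor1.6K\rfloor$ coefficients with $O(\log(p/n))$ iterations per digit.

For Model 3, the non-zero magnitudes are $p^{-j/q}$, $j=1,\dots,q$. Then $N\le1+q/\log p$. So EM recovers the signal whenever $C(q+\log p)\le n\le p/C$, for an absolute constant $C$. The logarithmic factor that $\ell_1$ minimization pays for each coefficient disappears.

\section{Conclusion}

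We have proved that the iterates of GAGA, including the EM algorithm of sparse Bayesian learning, recover sparse signals beyond the $\ell_1$ phase transition. The gain is measured by the effective sparsity (\ref{kappa}), which also locates a phase change of the hyperparameters.

Some questions remain open. We have not shown that recovery fails when $\kappa_a>K$, and we do not claim that this threshold is optimal among all efficient algorithms. With noise, our guarantee is an average over iterations up to a stopping time, and not a statement about the limit. Correlated columns and the default value $\alpha=2$ of \citet{gaga} are not covered.

\appendix
\section{Properties of the Design Matrix}

Given $\epsilon$, we choose $\tau,\zeta,\eta>0$ in this order, each small enough given the previous ones, and put $\rho=6\sqrt\eta$. We then fix any $W\ge2$, and choose $c$ last. The letter $C$ denotes constants that depend only on $\epsilon$. The symbol $o(1)$ denotes a quantity bounded, uniformly over coordinates and iterations, by a deterministic function of $c$ that tends to zero as $c\to0$ with the other constants fixed. By (A1) and (A2), each of $\delta$, $1/L$, $1/K$, $q/n$ and $a\delta L$ is $o(1)$.

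Throughout, we assume (A1)--(A4) and
\[
\kappa_a\le K/\epsilon,\qquad (1+a)\sigma^2\bar u\le1-\epsilon,\qquad n\sigma^2\bar u\le K,
\]
with $\bar u=\infty$ in Theorems \ref{main} and \ref{phase}. We write $\beta_j$ for $\beta_j^*$. The noise is treated as an extra column: $\bm\varepsilon=\beta_0\x_0$, where $\beta_0=\sigma\sqrt n$ and $\x_0\sim N(\mathbf 0,\I/n)$. Put $\Q_0=\Q\cup\{0\}$ and $m=\lceil\eta K\rceil$. Then
\begin{equation}\label{entropy}
m\log(ep/m)\le(1+o(1))\eta n/2 .
\end{equation}

\begin{lem}\label{design}
With probability at least $1-e^{-2cn}$, the following statements hold.
\begin{enumerate}
\item[(D1)] $\|\X_A^T\X_A-\I\|\le\rho$ whenever $A$ consists of $\Q_0$ and at most $2m$ null indices.
\item[(D2)] For every set $U$ of $m$ null indices and every positive semidefinite $\mathbf R$,
\[
\sum_{j\in U}\x_j^T\X_{\Q_0}\mathbf R\X_{\Q_0}^T\x_j\le(1+2\rho)\frac mK\big(\|\mathbf R\|+\eta\tr\mathbf R\big).
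\]
\item[(D3)] $p^{-1}\sum_{j=1}^p|\x_j^T\mathbf E\x_j-n^{-1}\tr\mathbf E|\le5(n^{-1/2}+\delta^{1/2})\|\mathbf E\|$ for every symmetric $\mathbf E$.
\item[(D4)] $\|\delta\X\X^T-\I\|=o(1)$, and $\delta\|\X_T\|^2\le9\delta+9\frac{|T|}p\log\frac{ep}{|T|}$ for every nonempty $T\subseteq\{1,\dots,p\}$.
\end{enumerate}
\end{lem}

\begin{proof}
For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$, each of the events $\sigma_{\max}>\sqrt{n_1}+\sqrt{n_2}+x$ and $\sigma_{\min}<\sqrt{n_1}-\sqrt{n_2}-x$ has probability at most $e^{-x^2/2}$ \citep{ds}. Taking $x=2\sqrt{\eta n}$ and a union bound with (\ref{entropy}) gives (D1). Taking $x=\sqrt n$ gives the first part of (D4). Taking $x^2=2|T|\log(ep/|T|)+2n$ and a union bound gives the second part.

For (D2), condition on $\X_{\Q_0}$ and let the columns of $\mathbf O$ be an orthonormal basis of its range. The matrix $\mathbf Z=\sqrt n\,\X_U^T\mathbf O$ is standard Gaussian. Let $k=\lceil1/\eta\rceil$, and let $F^2$ be the sum of the $k$ largest squared singular values of $\mathbf Z$. The remaining squared singular values are at most $F^2/k$. Hence every positive semidefinite $\mathbf R'$ satisfies
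\[
\tr(\mathbf Z\mathbf R'\mathbf Z^T)\le F^2(\|\mathbf R'\|+\eta\tr\mathbf R').
\]
The function $F$ is $1$-Lipschitz in $\mathbf Z$, and $\mathbb EF\le\sqrt k(\sqrt m+\sqrt{q+1})=o(1)\sqrt n$. By Gaussian concentration and (\ref{entropy}), $F^2\le(1+\rho/2+o(1))\eta n$ for all $U$, except with probability $e^{-\rho\eta n/5}$. Take $\mathbf R'=\mathbf O^T\X_{\Q_0}\mathbf R\X_{\Q_0}^T\mathbf O$, and use (D1) and $\eta\le m/K$.

For (D3), put $\mathbf Y_j=\x_j\x_j^T-\I/n$ and $Z=\sup_{\|\mathbf E\|\le1}p^{-1}\sum_j\min\{3,|\tr(\mathbf E\mathbf Y_j)|\}$. Under (D1) the cutoff at $3$ has no effect. For fixed $\mathbf E$, each summand has mean at most $\sqrt{2/n}$. Symmetrization with random signs and the contraction principle \citep{blm} give
\[
\mathbb EZ\le\sqrt{2/n}+\frac{2\sqrt n}{p}\,\mathbb E\Big\|\sum_j\pm\mathbf Y_j\Big\|_F\le\sqrt{2/n}+4\sqrt\delta .
\]
By the bounded differences inequality, $Z\le\mathbb EZ+\sqrt\delta$ except with probability $e^{-2n/9}$.
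\end{proof}

From now on we work on the event of Lemma \ref{design}.

\section{Properties of One Iteration}

Write $\lambda_{jt}=\lambda_j^{(t)}$, and drop $t$ when it is fixed. Let $\vv=\CC^{-1}\y$ and $\CC_{-j}=\CC-\x_j\x_j^T/\lambda_j$. Define $s_j,\nu_j,z_j,\pi_j$ by
\[
s_j=\x_j^T\CC_{-j}^{-1}\x_j,\quad s_j(\beta_j+\nu_j)=\x_j^T\CC_{-j}^{-1}\y,\quad z_j=s_j^2(\beta_j+\nu_j)^2,\quad \pi_j=\frac{\lambda_j}{\lambda_j+s_j}.
\]
Thus $\nu_j$ is the interference seen by coordinate $j$, and $\pi_j$ is the fraction of it that is left unfitted. The Sherman--Morrison formula gives $\CC^{-1}\x_j=\pi_j\CC_{-j}^{-1}\x_j$. Consequently $\bm\Sigma_{jj}=1/(\lambda_j+s_j)$,
\begin{equation}\label{loo}
\x_j^T\vv=\pi_js_j(\beta_j+\nu_j),\qquad \hat\beta_j=(1-\pi_j)(\beta_j+\nu_j),
\end{equation}
and, with $H(x,z)=xz/(x+z)$,
\begin{equation}\label{rec}
\lambda_{j,t+1}=\frac{\alpha(\lambda_j+s_j)^2}{\lambda_j+s_j+z_j}=\alpha\big(\lambda_j+s_j-H(\lambda_j+s_j,z_j)\big).
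\end{equation}
The right side is increasing in $\lambda_j$. The function $H$ is increasing in both arguments, homogeneous of degree one, and $1$-Lipschitz in $z$.

Let $\vartheta_t=n^{-1}\tr\CC_t^{-1}$ and $w_{it}=\alpha^{t-i}/\ell_t$. By (\ref{clock}), $w_{t't}\ell_{t'}+\sum_{t'\le i<t}w_{it}\vartheta_i=1$ for $t'\le t$. Iterating (\ref{rec}) therefore gives
\begin{equation}\label{account}
\frac{\lambda_{jt}}{\ell_t}=1+\sum_{i<t}w_{it}(s_{ji}-\vartheta_i)-\sum_{i<t}w_{it}H(\lambda_{ji}+s_{ji},z_{ji}).
\end{equation}
Put $T_t=\{j\notin\Q:\lambda_{jt}<\ell_t/W\}$. Call a time $t$ \emph{good} if $|T_t|<m$ and
\begin{equation}\label{flat}
\frac1p\sum_{j=1}^p\Big|\frac{\lambda_{jt}}{\ell_t}-1\Big|\le L^{-1/2}+n^{-1/4}.
\end{equation}
Time $0$ is good. Call $t$ \emph{admissible} if every $i\le t$ is good and has $u_i\le\bar u$. Finally, let
\[
\rr_t=\big(\beta_0,(\pi_{jt}\beta_j)_{j\in\Q}\big)\in\mathbb R^{\Q_0}.
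\]

\begin{lem}\label{step}
At a good time, the following bounds hold.
\begin{enumerate}
\item[(1)] $\vartheta=(1+o(1))\theta$, $\|\CC^{-1}\|\le2\theta$, and $|s_j/\theta-1|\le2\rho$ for all $j$.
\item[(2)] $\|\bm\nu_{\Q\cup T}\|\le5\rho\|\rr\|$, $\|\vv/\theta-\X_{\Q_0}\rr\|\le6\rho\|\rr\|$, and $\|\bb^*-\hat\bb-(\pi_j\beta_j)_{j=1}^p\|\le6\rho\|\rr\|$.
\item[(3)] For every set $U$ of $m$ null indices, $\|(s_j\nu_j/\theta)_{j\in U}-\X_U^T\X_{\Q_0}\rr\|\le16\rho^2\|\rr\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U$ be any set of $m$ null indices. Put $A=\Q\cup T\cup U$, $A_0=A\cup\{0\}$ and $\mathbf B=\sigma^2\I+\sum_{j\notin A}\x_j\x_j^T/\lambda_j$. The numbers $(\ell/\lambda_j)1_{j\notin A}$ lie in $[0,W]$. By (\ref{flat}) and Markov's inequality, they equal $1+o(1)$ outside a set of $o(1)p$ indices. So (D4) and the definition of $\theta$ give $\|\theta\mathbf B-\I\|=o(1)$.

Let $\PP_A^\perp$ be the projection onto the orthogonal complement of the range of $\X_A$. Then
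\[
(1-o(1))\theta\PP_A^\perp\preceq\CC^{-1}\preceq(1+o(1))\theta\I .
\]
For $j\in A$, the same holds for $\CC_{-j}$, with $A\setminus\{j\}$ in place of $A$. Now $|A|=o(1)n$, (D1) gives $1-\rho\le\|\PP_{A\setminus\{j\}}^\perp\x_j\|^2\le\|\x_j\|^2\le1+\rho$, and $U$ is arbitrary. This proves (1).

Let $\dd=(\beta_0,(\bb^*-\hat\bb)_A)$ and $\bm\Delta=\X_{A_0}^T\X_{A_0}-\I$. The equation $\CC\vv=\y$ reads $\mathbf B\vv=\X_{A_0}\dd$, so $\|\vv/\theta-\X_{A_0}\dd\|=o(1)\|\dd\|$. By (\ref{loo}), for $j\in A$ we have $d_j=\pi_j\beta_j-(1-\pi_j)\nu_j$ and $\x_j^T\vv=s_j(d_j+\nu_j)$. Hence
\begin{equation}\label{cross}
s_j\nu_j/\theta=(\bm\Delta\dd)_j+(1-s_j/\theta)d_j+\mathrm{err}_j\quad(j\in A),\qquad \|\mathrm{err}\|=o(1)\|\dd\| .
\end{equation}
Extend $\rr$ by zeros. Then $\|\dd-\rr\|\le\|\bm\nu_A\|\le4\rho\|\dd\|$, and therefore $\|\bm\nu_A\|\le5\rho\|\rr\|$. Outside $A$ we have $|\hat\beta_j|\le W|\x_j^T\vv|/\ell$. Since $\theta\le\delta\ell$, (D4) gives $\|\hat\bb_{A^c}\|^2\le CW^2\delta\|\rr\|^2$. These estimates prove (2).

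Finally, $(\bm\Delta\rr)_U=\X_U^T\X_{\Q_0}\rr$ and $\|\dd_U\|\le\|\dd-\rr\|$. So (\ref{cross}) bounds the left side of (3) by $3\rho\|\dd-\rr\|+o(1)\|\dd\|$.
\end{proof}

\begin{lem}\label{time}
If $t-1$ is admissible and $i<t$, then $\epsilon\delta\ell_i\le\theta_i\le\delta\ell_i$ and
\[
\log\frac{u_{i+1}}{u_i}=(1+o(1))\frac{a\theta_i}{\ell_i},\qquad
\frac{\theta_i^2}{\ell_i}=(1+o(1))(1+b)(u_{i+1}-u_i),\qquad
w_{it}\ell_i=\Big(\frac{u_i}{u_t}\Big)^{(1+o(1))b}.
\]
In particular, for $t'\le t$,
\begin{equation}\label{mass}
\sum_{t'\le i<t}w_{it}\theta_i^2=u_t\big(1-(u_{t'}/u_t)^{1+b}+o(1)\big).
\end{equation}
\end{lem}

\begin{proof}
We have $\theta_i/\ell_i=\delta(1-\sigma^2\theta_i)$. Also $\sigma^2\theta_i\le1-\epsilon$ and $\sigma^2\theta_i\le(1+a)K/n=o(1)a$. Thus $\ell_{i+1}/\ell_i=\alpha(1+\vartheta_i/\ell_i)=1+(1+o(1))a\delta$, and
\[
\theta_{i+1}-\theta_i=\theta_i\theta_{i+1}\frac{\ell_{i+1}-\ell_i}{\delta\ell_i\ell_{i+1}}=(1+o(1))\frac{a\theta_i^2}{\ell_i}.
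\]
This gives the first two formulas. The third follows from $w_{it}\ell_i=\prod_{l=i}^{t-1}(1+\vartheta_l/\ell_l)^{-1}$. The left side of (\ref{mass}) is then a Riemann sum for $(1+b)\int_{u_{t'}}^{u_t}(x/u_t)^bdx$.
\end{proof}

Errors will be measured with weights that discount the past more slowly. Put $\omega=\epsilon/2$ if $a\le1/\epsilon$, and $\omega=0$ otherwise. Then $\omega\le\min\{1,b\}/2$. By (A3) and the bound $N\le4\kappa_a$ of Proposition \ref{prop},
\begin{equation}\label{budget}
\sum_{j\in\Q}\Phi(u\beta_j^2)\le CK\quad\text{for all }u>0,\qquad\text{where }\Phi(G)=\min\{G,G^{-\omega}\}.
\end{equation}
Let $\bar w_i=\theta_i^{2+\omega}/\ell_i$. For a sequence $(f_i)$ of scalars or vectors, define
\[
\|f\|_t^2=\sum_{i<t}w_{it}\theta_i^2\|f_i\|^2,\qquad
\|f\|_{t,\omega}^2=\theta_t^{-\omega}\sum_{i<t}\bar w_i\|f_i\|^2 .
\]
When $t-1$ is admissible, $\log(1+\vartheta_i/\ell_i)\ge\omega\log(u_{i+1}/u_i)$ for $i<t$. So the ratio of the first weight to the second is nondecreasing in $i$ and at most one. In particular, $\|f\|_t\le\|f\|_{t,\omega}$.

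\section{Phase Change for a Single Hyperparameter}

Fix $j\in\Q$ and drop the index $j$. Call an admissible time $t$ \emph{regular} for $j$ if
\begin{equation}\label{regular}
\sum_{t_0\le i<t}\bar w_i\nu_i^2\le\zeta^2\beta^2\sum_{t_0\le i<t}\bar w_i\qquad\text{for all }0\le t_0<t .
\end{equation}
By summation by parts, (\ref{regular}) then also holds with $w_{it}\theta_i^2$ in place of $\bar w_i$.

\begin{lem}\label{scalar}
Let $t$ be regular, and put $G=u_t\beta^2$ and $g=\theta_t\beta^2=(1+a)G$.
\begin{enumerate}
\item[(1)] If $G\le1-\tau$, then $\pi_t\ge1-\tau$.
\item[(2)] If $G\ge1+\tau$, then $|\pi_t-1/g|\le\min\{\tau,C/g\}$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), use $H(x,z)\le z$ in (\ref{account}), together with (\ref{mass}) and regularity:
\[
\lambda_t/\ell_t\ge1-3\rho-(1+2\rho)^2(1+\zeta)^2(1+o(1))G\ge\tau/2 .
\]
Hence $1-\pi_t\le s_t/\lambda_t\le4\delta/\tau\le\tau$.

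For (2), note that $g\ge1+\epsilon$. Below, $c_1,\dots,c_4,C_1$ are positive constants that depend only on $\epsilon$ and $\tau$.

\emph{Step 1: the penalty leaves the common level.} We claim that
\begin{equation}\label{entry}
\lambda_{t_1}\le C\zeta\ell_{t_1}\qquad\text{if }t_1\le t\text{ and }u_{t_1}\ge\max\{\beta^{-2},u_t/2\}.
\end{equation}
We may assume $\lambda_{t_1}>\zeta\ell_{t_1}$. Let $t'$ be the smallest time such that $\lambda_i>\zeta\ell_i$ for all $i\in[t',t_1]$. Either $t'=0$, or $\lambda_{t'}\le2\zeta\ell_{t'}$ by (\ref{rec}). For $t'\le i<t_1$, put
\[
z_i'=s_i^2u_{t_1}^{-1}(1-|\nu_i/\beta|)_+^2\le z_i .
\]
Since $z_i'\le2(1+a)\delta\ell_i=o(1)\lambda_i$, we have
\[
H(\lambda_i+s_i,z_i)\ge(1-o(1))z_i'\ge\theta_i^2u_{t_1}^{-1}\big(1-5\rho-2|\nu_i/\beta|\big).
\]
Moreover $w_{it_1}\le Cw_{it}$. So regularity and the Cauchy--Schwarz inequality give $\sum_{i<t_1}w_{it_1}\theta_i^2|\nu_i/\beta|\le C\zeta u_{t_1}$. Put $x=u_{t'}/u_{t_1}$ and $\chi=w_{t't_1}\ell_{t'}=x^{(1+o(1))b}$. Iterating (\ref{rec}) from $t'$ and using (\ref{mass}),
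\[
\frac{\lambda_{t_1}}{\ell_{t_1}}\le\chi\frac{\lambda_{t'}}{\ell_{t'}}+(1-\chi)-(1-x^{1+b})+C\zeta .
\]
If $t'=0$, then $\lambda_{t'}=\ell_{t'}$ and $x\le\delta\lambda_0\beta^2\le\delta$. If $t'>0$, then $\lambda_{t'}\le2\zeta\ell_{t'}$ and $x^{1+b}\le\chi$. In both cases (\ref{entry}) follows.

\emph{Step 2: upper bounds on $\pi_t$.} Let $J=\{i\le t:u_i\ge(1-\gamma)u_t\}$, where $\gamma\le\tau/2$ is small given $\epsilon,\tau$ and is chosen before $\zeta$. Since $u_0\le\delta u_t$, Lemma \ref{time} gives $|J|\ge\gamma/(3a\delta)$. Put $\xi_i=\lambda_i/\theta_t$. By (\ref{entry}), $\xi_i\le C\zeta/\delta$ on $J$.

Call step $i$ \emph{clean} if $|\nu_i|\le\sqrt\zeta|\beta|$. The weights $\bar w_i$ on $J$ are within a factor $C$ of each other. So (\ref{regular}) shows that in every subinterval of $J$ ending at $t-1$ or $t-2$, at most a fraction $C\zeta$ of the steps are not clean.

For $i\in J$, write $s=s_i/\theta_t$ and $z=z_i/\theta_t$. Then $\xi_{i+1}=\varphi_i(\xi_i)$, where $\varphi_i$ is increasing and
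\[
\xi-\frac{\varphi_i(\xi)}\alpha=\frac{\xi(z-s)-s^2}{\xi+s+z}.
\]
Let $\xi^\circ=1/(g-1)+\tau/2$, and consider $\xi^\circ\le\xi\le C\zeta/\delta$. At $(s,z)=(1,g)$ the numerator is at least $c_1\xi g$. In a clean step, $s$ and $z/g$ are within $C(\gamma+\sqrt\zeta)$ of one. Since $\xi g\ge1$, the numerator then remains at least $c_1\xi g/2$. The factor $\alpha$ adds at most $a\delta\xi$ to $\varphi_i(\xi)$, and $a\le g$ gives
\[
a\delta\xi\le(C\zeta+o(1))\frac{\xi g}{\xi+g}.
\]
Hence $\varphi_i(\xi)-\xi\le-c_2\xi g/(\xi+g)$ in a clean step. In any step, $\varphi_i(\xi)-\xi\le a\delta\xi+3$.

The function $\psi(\xi)=\log\xi+\xi/g$ is concave, with derivative $(\xi+g)/(\xi g)$. Therefore $\Psi_i=\psi(\max\{\xi_i,\xi^\circ\})-\psi(\xi^\circ)$ satisfies
\[
\Psi_{i+1}\le\big(\Psi_i-c_2+C_1\,1\{i\text{ is not clean}\}\big)_+ .
\]
Suppose that $\Psi_{t''}>0$ for some $t''\in\{t-1,t\}$. Let $t_0$ be the last earlier time in $J$ with $\Psi_{t_0}=0$, or the first time in $J$ if there is none. Summing gives
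\[
0<\Psi_{t''}\le\Psi_{t_0}-c_2(t''-t_0)/2 .
\]
This is impossible if $\Psi_{t_0}=0$. It is also impossible otherwise, because then $t''-t_0\ge\gamma/(4a\delta)$, whereas $\Psi_{t_0}\le L+\log(2/\tau)+C\zeta/(a\delta)$ and $a\delta L=o(1)$.

Thus $\xi_{t-1},\xi_t\le\xi^\circ$, and the bound on $\xi_t$ gives $\pi_t\le1/g+\tau$. Step $t-1$ is clean by (\ref{regular}), and $\xi_{t-1}\le C$. So (\ref{rec}) also gives $\xi_t\le C/g$, and hence $\pi_t\le C/g$.

\emph{Step 3: the lower bound on $\pi_t$.} We may assume $g\le1/\tau$, and hence $a\le1/\tau$. It suffices to prove $\lambda_t\ge\lambda^\circ$, where $\lambda^\circ=(1-\tau/2)\theta_t/(g-1)$. For $i\le t$,
\[
\frac{\theta_i}{H(\lambda^\circ+\theta_i,\theta_i^2\beta^2)}
=1+\frac1{\theta_i\beta^2}\Big(1-\frac{\beta^2\theta_i\lambda^\circ}{\lambda^\circ+\theta_i}\Big)
\ge1+\frac1g\Big(1-\frac{g\lambda^\circ}{\lambda^\circ+\theta_t}\Big)
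=1+\frac{\tau(g-1)}{g(2g-\tau)}.
\]
Put $D_i=s_i-H(\lambda^\circ+s_i,z_i)$. The inequality $(\beta+\nu)^2\le(1+\zeta)\beta^2+2\nu^2/\zeta$ and the properties of $H$ give
\[
D_i\ge2c_3\theta_i-3\theta_i^2\nu_i^2/\zeta .
\]
By regularity and Lemma \ref{time}, for $1\le k\le t$,
\[
\sum_{t-k\le i<t}\alpha^{t-i}D_i\ge c_3\sum_{t-k\le i<t}\alpha^{t-i}\theta_i\ge c_4\min\{k,1/\delta\}\theta_t\ge\min\{k\delta,1\}\lambda^\circ .
\]
Suppose that $\lambda_t<\lambda^\circ$, and let $t-k$ be the last time at which the penalty is at least $\lambda^\circ$. The monotonicity of (\ref{rec}) and of $H$ gives
\[
\lambda_t\ge\alpha^k\lambda^\circ+\sum_{t-k\le i<t}\alpha^{t-i}D_i\ge\lambda^\circ,
\]
because $\alpha\ge1-\delta$. This is a contradiction. If there is no such time, take $k=t$ and omit the term $\alpha^k\lambda^\circ$. The contradiction persists, since $u_0\le\delta u_t$ forces $t\ge L/(2a\delta)\ge1/\delta$.
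\end{proof}

\section{Properties of the Hyperparameter Path}

Let $\rr^\circ(u)=(\beta_0,\ee_\Q(u))$ and $\rr_i^\circ=\rr^\circ(u_i)$.

\begin{lem}\label{energy}
Suppose that $t-1$ is admissible. Then:
\begin{enumerate}
\item[(1)] $\|\rr\|_{t,\omega}^2\le CK$ and $\|\rr-\rr^\circ\|_{t,\omega}^2\le C\sqrt\tau K$.
\item[(2)] For every unit vector $\bm\phi$,
\[
\|\bm\phi^T\rr^\circ\|_t^2=(1+b)\int_{u_0}^{u_t}(x/u_t)^b\big(\bm\phi^T\rr^\circ(x)\big)^2dx+o(1)K .
\]
\item[(3)] Inequality (\ref{flat}) holds at time $t$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $j\in\Q$ and put $G_i=u_i\beta_j^2$. By Lemma \ref{time},
\[
\theta_t^{-\omega}\bar w_i\beta_j^2\le C(G_i/G_t)^\omega(G_{i+1}-G_i).
\]
So coordinate $j$ contributes at most $C\int_0^{G_t}(G/G_t)^\omega\min\{1,G^{-2}\}dG\le C\Phi(G_t)$ to $\|\rr^\circ\|_{t,\omega}^2$. Coordinate $0$ contributes at most $Cn\sigma^2u_t\le CK$. By (\ref{budget}), $\|\rr^\circ\|_{t,\omega}^2\le CK$.

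Now consider $\|\rr-\rr^\circ\|_{t,\omega}^2$. By Lemma \ref{scalar} and $\omega\le1/2$, the regular times of coordinate $j$ contribute at most
\[
C\int_0^{G_t}(G/G_t)^\omega\Big(\min\{\tau,C/G\}^2+1\{|G-1|\le2\tau\}\Big)dG\le C\sqrt\tau\,\Phi(G_t).
\]
Each irregular time $i$ comes with an interval $[t_0,i-1]$ that violates (\ref{regular}). Take the interval of the largest irregular time below $t$, then that of the largest irregular time at most $t_0$, and so on. These intervals are disjoint, and they contain $i-1$ for every irregular $i<t$. This is the covering argument behind the one-sided Hardy--Littlewood inequality. Since $\bar w_i\le2\bar w_{i-1}$,
\[
\sum_{i<t\text{ irregular}}\bar w_i\beta_j^2\le2\zeta^{-2}\sum_{i<t}\bar w_i\nu_{ji}^2 .
\]
At any time, $|r_{ji}-r^\circ_{ji}|\le|\beta_j|$. Summing over $j$ and using (\ref{budget}) and Lemma \ref{step}(2),
\[
\|\rr-\rr^\circ\|_{t,\omega}^2\le C\sqrt\tau K+50\rho^2\zeta^{-2}\|\rr\|_{t,\omega}^2 .
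\]
As $\rho$ is small given $\tau$ and $\zeta$, the triangle inequality gives (1).

For (2), compare the sum with the integral on each cell $[u_i,u_{i+1}]$. There $e_j$ changes by a factor $1+o(1)$, unless the cell contains $\beta_j^{-2}$. Such cells contribute $o(1)\Phi(u_t\beta_j^2)$ to the squared weighted distance between $e_j$ and its step approximation. The discount factors satisfy $|x^{(1+o(1))b}-x^b|\le o(1)x^\omega$ for $0<x\le1$. By (\ref{budget}) and the Cauchy--Schwarz inequality, the total error is $o(1)K$.

For (3), fix $i<t$. We have $\x_j^T\CC_i^{-1}\x_j=\pi_{ji}s_{ji}$, and $1-\pi_{ji}\le2W\delta$ outside $\Q\cup T_i$. The latter set has at most $\delta p$ elements. By (D3),
\[
\frac1p\sum_j|s_{ji}-\vartheta_i|\le C(n^{-1/2}+\delta^{1/2}+W\delta)\vartheta_i .
\]
Outside $\Q\cup T_i$ we have $z_{ji}\le4(\x_j^T\vv_i)^2$, and on $T_i$ we have $z_{ji}\le2\theta_i^2\nu_{ji}^2$. By (D4) and Lemma \ref{step}(2),
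\[
\frac1p\sum_{j\notin\Q}z_{ji}\le\frac{C\theta_i^2\|\rr_i\|^2}n .
\]
For $j\in\Q$, (\ref{account}) gives $0<\lambda_{jt}/\ell_t\le1+3\rho$. So by (\ref{account}) and part (1), the left side of (\ref{flat}) is at most $C(n^{-1/2}+\delta^{1/2}+W\delta+K/n)$. Since $K/n=1/(2L)$, this proves (3).
\end{proof}

The next lemma is where the constant $2$ in the sample size appears.

\begin{lem}\label{good}
Let $W=8/\epsilon$ and $\kappa_a+n\sigma^2\bar u\le(1-\epsilon)K$. Then every time before $u_t$ first exceeds $\bar u$ is admissible.
\end{lem}

\begin{proof}
Suppose that $t-1$ is admissible and $u_t\le\bar u$. By Lemma \ref{energy}(3), it suffices to show $|T_t|<m$. Let $\mathbf R=\sum_{i<t}w_{it}\theta_i^2\rr_i\rr_i^T$. The integral term in Lemma \ref{energy}(2) is at most
\[
\big(|\phi_0|\sqrt{n\sigma^2u_t}+\|\bm\phi_\Q\|\sqrt{\kappa_a}\big)^2\le\kappa_a+n\sigma^2\bar u .
\]
With Lemma \ref{energy}(1), this gives $\|\mathbf R\|\le(1-\epsilon/2)K$ and $\tr\mathbf R\le CK$.

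Suppose that $T_t$ contains a set $U$ of size $m$. By Lemma \ref{step}(3) and (D2),
\[
\Big(\sum_{j\in U}\sum_{i<t}w_{it}z_{ji}\Big)^{1/2}\le\sqrt{(1+2\rho)(1-\epsilon/2+C\eta)m}+16\rho^2\sqrt{CK}\le\sqrt{(1-\epsilon/3)m},
\]
where we used $\rho^4K\le36^2\eta m$. On the other hand, (\ref{account}) shows that every $j\in T_t$ satisfies
\[
\sum_{i<t}w_{it}z_{ji}\ge1-3\rho-1/W\ge1-\epsilon/4 .
\]
These two bounds contradict each other.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
By Lemma \ref{good}, all times are admissible. Since $\sigma=0$, we have $\theta_t=\delta\ell_t$, and Lemma \ref{time} gives $\theta_t\ge\delta\lambda_0e^{a\delta t/2}$. Keeping only the last term in $\|\rr\|_{t+1,\omega}^2\le CK$ gives $\delta\theta_t\|\rr_t\|^2\le CK$. By Lemma \ref{step}(2),
\[
\|\hat\bb^{(t)}-\bb^*\|^2\le2\|\rr_t\|^2\le\frac{CK}{\delta^2\lambda_0}e^{-a\delta t/2}.
\]
Finally, $CK\le n$ for small $c$, and $a\delta=\alpha-1+n/p$.
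\end{proof}

\section{Proof of Theorem \ref{phase}}

\begin{proof}
Whenever (\ref{flat}) holds, the median penalty lies in $[\ell_t/2,2\ell_t]$. So part (1) follows from Lemma \ref{good} with $\eta\le\eta_0$.

For part (2), put $\eta_1=\eta$ and define $T_t$ with $2W$ in place of $W$. Recall that $\eta$ was chosen before $W$. By Lemma \ref{energy}(3), the first time that is not good satisfies both (\ref{flat}) and $|T_t|\ge m$, and hence $V_t(W)\ge\eta K$. So it suffices to rule out that all times are good.

Let $u^*$ attain the supremum in (\ref{kappa}), with unit top eigenvector $\bm\phi$, which is supported on $\Q$. Put
\[
\mathbf h=\X\bm\phi/\|\X\bm\phi\|,\qquad \PP=\I-\mathbf h\mathbf h^T,\qquad c_*=\sqrt{(1-\epsilon/4)/K}.
\]
Given $\X_\Q$, the events $\x_j^T\mathbf h\ge c_*$ are independent over null $j$, and each has probability at least $\delta e^{\epsilon L/8}$. By the Chernoff bound, at least $n$ of them occur, except with probability $e^{-n}$. Let $\Omega$ be the first $n$ such indices. The vectors $\PP\x_j$ are independent of this choice, so $\|\PP\X_\Omega\|\le3$ except with probability $e^{-n/2}$.

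Suppose that all times are good. By Proposition \ref{prop}(2), $u_0\|\bb^*\|^2\le\delta\kappa_a$. Since $\kappa_a\le u^*\|\bb^*\|^2$, we have $u_0<u^*$. Let $t$ be the first time with $u_t\ge u^*$, and put
\[
f_i=\bm\phi^T\ee(u_i),\qquad \tilde f_i=\mathbf h^T\vv_i/\theta_i .
\]
The interval $[0,u_0]$ contributes at most $\delta\kappa_a$ to $\bm\phi^T\M(u_t)\bm\phi$, and $u_t=(1+o(1))u^*$. So Lemmas \ref{step}(2) and \ref{energy} give
\[
\|f\|_t^2=\kappa_a+o(1)K,\qquad \|f-\tilde f\|_t\le C\tau^{1/4}\sqrt K .
\]
For $j\in\Omega$, define
\[
Y_{ji}=\min\{|\x_j^T\vv_i|/\theta_i,\ c_*|f_i|\}\,1\{j\notin T_i\}.
\]
By (\ref{budget}), $u_if_i^2\le CK$, so $\theta_i^2Y_{ji}^2\le C(1+a)\delta\ell_i$. This is $o(1)\lambda_{ji}$ when $j\notin T_i$. Also $z_{ji}\ge(\x_j^T\vv_i)^2$. Hence $H(\lambda_{ji}+s_{ji},z_{ji})\ge(1-o(1))\theta_i^2Y_{ji}^2$. As $\lambda_{jt}>0$, (\ref{account}) yields
\begin{equation}\label{wall}
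\|Y_j\|_t^2\le1+4\rho\qquad\text{for every }j\in\Omega .
\end{equation}
On the other hand,
\[
c_*|f_i|\le Y_{ji}+c_*|f_i-\tilde f_i|+|\x_j^T\PP\vv_i|/\theta_i+c_*|f_i|\,1\{j\in T_i\}.
\]
Take the norm $\|\cdot\|_t$, and then the root mean square over $j\in\Omega$. By (\ref{wall}),
\[
c_*\|f\|_t\le\sqrt{1+4\rho}+C\tau^{1/4}+C\sqrt{K/n}+C\sqrt{m/n}.
\]
But $c_*^2\|f\|_t^2\ge(1-\epsilon/4)(1+\epsilon)-o(1)\ge1+\epsilon/2$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{noise}}

\begin{proof}
By Lemma \ref{good}, the times in question are admissible, so Lemma \ref{time} gives the bounds on $\log(u_{t+1}/u_t)$. By Lemmas \ref{step}(2) and \ref{energy}(1),
\[
\theta_{t+1}^{-\omega}\sum_{i\le t}\bar w_i\|\hat\bb^{(i)}-\bb^\circ(u_i)\|^2\le C(\sqrt\tau+\rho^2)K .
\]
For $i\in J_t$, we have $\theta_{t+1}^{-\omega}\bar w_i\ge a\delta u_t/C$. Since $u_t\ge2u_0$, we also have $|J_t|\ge1/(Ca\delta)$. The average over $J_t$ is therefore at most $C(\sqrt\tau+\rho^2)K/u_t$. This is at most $\epsilon K/u_t$ by the choice of $\tau$ and $\eta$.
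\end{proof}

\end{document}
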